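# Minimax Optimal Inference for Deep Neural Network Ensembles in Generalized Nonparametric Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Li derived a central limit theorem for subsampled ensembles of deep neural networks (DNNs) in generalized nonparametric regression models. It assumes a lower bound on the first-order variance of a network and an upper bound on its pointwise bias. We remove both assumptions by adjusting each network with an average of held-out residuals, keeping their ensemble average and jackknife variance formula. For every covariate distribution, we prove a Berry–Esseen bound for the studentized ensemble, centered at the true function, whose average over test points involves the network only through its $L^2$ risk. On a compositional Hölder class with minimax squared risk $\phi_n$, this gives asymptotically exact intervals at most points with length of order $\omega_n\sqrt{\phi_n}$, where $\omega_n\to\infty$ arbitrarily slowly. No procedure is uniformly asymptotically normal with bounded $\omega_n$. On a family of classes that includes Lipschitz compositions, our normal approximation error $1/\omega_n$ is also optimal. On such compositions every bounded estimator has worst-case bias of order at least $\sqrt{\phi_n}$, so undersmoothing is impossible.

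## 1 Introduction

A fitted conditional mean $\mathbb E(y\mid x)$, such as a patient's risk of readmission, is more useful when it comes with a confidence interval. DNNs estimate such means well when the regression function is a composition of low-dimensional smooth maps. Their squared risk is then within logarithmic factors of the minimax rate $\phi_n=n^{-2/(2+\kappa)}$, where $\kappa$ does not depend on the ambient dimension (Schmidt-Hieber, 2020). Much less is known about their sampling distribution.

One approach averages fits over subsamples and uses the theory of U-statistics (Mentch and Hooker, 2016; Wager and Athey, 2018). Meng and Li (2025) developed it for DNNs in generalized nonparametric regression models (GNRMs), under the name Ensemble Subsampling Method (ESM). For subsamples of size $r=n^\gamma$ with
$$\gamma_0:=\frac{2+\kappa}{4+\kappa}<\gamma<1,$$
their main theorem states that, at most points $x$, the ensemble is asymptotically normal around the truth with variance $r^2\xi_{1,r}(x)/n$. Here $\xi_{1,r}$ is the covariance of two fits that share one observation. They assume a pointwise bias condition and that $\xi_{1,r}\gtrsim r^{-1-\varepsilon_0}$ for a small $\varepsilon_0$. For $\varepsilon_0$ near zero, the resulting standard error is at best about $n^{-1/(4+\kappa)}$. Extensions to survival data (Ghosal et al., 2026a,b) and repeated measurements (Li, 2026) retain variance and bias hypotheses in other forms. Ohn (2026) obtains honest $L^2$ balls from DNN posteriors, which is a different target.

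These hypotheses are hard to meet together. The variance of one network is at least $r\xi_{1,r}(x)$. Hence networks of depth $L$ that satisfy Meng and Li's risk bound $O(\phi_rL\log^2r)$ have
$$r^2\inf_x\xi_{1,r}(x)/n\lesssim (r/n)\,\phi_rL\log^2r.$$
Their proof of normality needs the left side to be of larger order than $\phi_rL\log^2r$. One might instead enlarge the network until its bias falls below the minimax rate, but Theorem 4 shows that this cannot work uniformly over some of the classes considered. We therefore modify the base learner.

We make two contributions. First, after a residual correction, the variance and bias conditions become provable, and normality and jackknife consistency hold over the whole range $\gamma_0<\gamma<1$. We also allow $r\asymp n$, which reduces the standard error to $\omega_nn^{-1/(2+\kappa)}$. The bounds are finite-sample and require nothing of the covariate distribution. Second, we prove lower bounds. The condition $\omega_n\to\infty$ is necessary. For classes with a rough outer layer, our normal approximation error cannot be improved, and if also $\kappa\ge2$, neither can the threshold $\gamma_0$ for bounded base learners.

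Local correction of a first-stage fit is not new. The closest work is Kato (2024), who smooths held-out residuals and assumes that the first-stage error is Hölder smooth; see also Chernozhukov et al. (2023). We assume no smoothness of that error, and use the lemma of Stone (1977) in its place. Our leading term is a subsampled nearest-neighbor average, as studied by Khosravi et al. (2019) and Demirkaya et al. (2024). Coverage at most points goes back at least to Hall and Horowitz (2013) and Cai et al. (2014). Derumigny and Schmidt-Hieber (2023) bound from below the variance needed to achieve a small bias. Our bias bound instead adapts the second-moment method for spiked matrices (Perry et al., 2018).

Section 2 describes the model and the method, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

*Notation.* We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the Euclidean or operator norm. With $\Phi$ the standard normal distribution function, $d_K(T)=\sup_z|\mathbb P(T\le z)-\Phi(z)|$. Constants $c,C>0$ may change between lines. They, and the constants in $\lesssim$ and $\asymp$, depend only on the dimension, the constants in the assumptions and the parameters of the function class.

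## 2 The Preamble

### 2.1 Generalized Nonparametric Regression and Function Smoothness

We observe independent pairs $(x_i,y_i)$, $i\in[n]$, where $x_i$ has an arbitrary law $P_x$ on $[0,1]^d$. With respect to a fixed base measure, the conditional density of the response is
$$p(y\mid x)=\exp\{yf_0(x)-\psi(f_0(x))\}.$$
Thus $\mathbb E(y\mid x)=\psi'(f_0(x))$ and $\operatorname{Var}(y\mid x)=\psi''(f_0(x))$. Gaussian, logistic, binomial and Poisson regression are examples.

The $\beta$-Hölder norm is the sum of the sup-norms of all partial derivatives of order less than $\beta$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder constants, in the maximum norm, of those of order $\lceil\beta\rceil-1$. The class $\mathcal G=\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,K)$ consists of compositions $g_q\circ\dots\circ g_0$. Here $d_0=d$, the map $g_j$ sends $[0,1]^{d_j}$ to $[0,1]^{d_{j+1}}$ for $j<q$, and $g_q$ is real-valued. Each component of $g_j$ depends on at most $t_j$ variables and has $\beta_j$-Hölder norm at most $K$. Using other fixed intervals for the inner layers changes only $K$. Put
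$$\beta_j^*=\beta_j\prod_{l>j}(\beta_l\wedge1),\qquad \kappa=\max_j t_j/\beta_j^*,\qquad \phi_n=n^{-2/(2+\kappa)}.$$

The next two definitions are needed only for lower bounds. Both require $K\ge2$ and refer to a layer $j$ that attains $\kappa$.

- The class is *nondegenerate* if, for some such $j$, $d_0,\dots,d_j\ge t_j$. This is the usual dimension condition for $\phi_n$ to be the minimax rate.
- It is *folded* if, for some such $j$, there are $j<i\le i'\le q$ with $t_i\ge2$, $\beta_{i'}\le1$, $d_0,\dots,d_j\ge2t_j$ and $d_{j+1},\dots,d_i\ge2$.

In a folded class, two outputs of the hardest layer can be combined and then passed through a kink. For example, the class with $\mathbf d=(4,2,1)$, $\mathbf t=(2,2)$ and $\boldsymbol\beta=(1,1)$, which contains the Lipschitz compositions $g_1(g_{01}(x_1,x_2),g_{02}(x_3,x_4))$, is folded with $\kappa=2$.

### 2.2 Deep Neural Networks

Let $\mathcal F(L,\mathbf p,s,F)$ be the class of ReLU networks with depth $L$, widths $\mathbf p$, at most $s$ nonzero parameters, all in $[-1,1]$, and sup-norm at most $F$. A training algorithm maps $h$ observations and a random seed to a fit $\hat g$, with risk
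$$\rho_h=\mathbb E\int(\hat g-f_0)^2\,dP_x.$$
For $f_0\in\mathcal G$, the risk bound of Meng and Li (2025) gives $\rho_h\lesssim\phi_hL\log^2h$. It applies when $F\ge K\vee1$, $L$ lies between a large multiple of $\log h$ and a power of $\log h$, the hidden widths lie between the orders $h\phi_h$ and $h$, $s\asymp h\phi_h\log h$, and the expected optimization gap in the average log-likelihood is $O(\phi_hL\log^2h)$.

### 2.3 Ensemble Subsampling with a Residual Correction

Attach an independent uniform mark $U_i$ to each observation, used only to break distance ties, and let $z_i=(x_i,y_i,U_i)$. Choose integers $r=2h$, $k$ and $B$.

- **(Subsampling)** A draw $b$ consists of a seed and $r$ distinct indices in uniformly random order. These indices form $\mathcal I^b$. The first $h$ are used for training, and the rest form the held-out set $\mathcal H^b$.

- **(Estimator Construction)** Train $\hat g^b$. Let $\mathcal N^b(x)$ index the $k$ nearest neighbors of $x$ in $\mathcal H^b$, and set
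$$\hat f^b(x)=\hat g^b(x)+\frac1k\sum_{i\in\mathcal N^b(x)}\frac{y_i-\psi'(\hat g^b(x_i))}{\sqrt{\psi''(\hat g^b(x))\,\psi''(\hat g^b(x_i))}}.\tag{1}$$

- **(Ensemble Estimation)** For independent draws $b_1,\dots,b_B$, set $\hat f^B=B^{-1}\sum_j\hat f^{b_j}$.

- **(Confidence Interval Construction)** Let $J_j\in\{0,1\}^n$ be the indicator of $\mathcal I^{b_j}$, and let $Z_j=(J_j-\bar J)\{\hat f^{b_j}(x)-\hat f^B(x)\}$, where bars denote averages over $j$. Meng and Li's bias-corrected infinitesimal jackknife is
$$\hat\sigma^2(x)=c_n\Big\{\|\bar Z\|^2-\frac{1}{B(B-1)}\sum_j\|Z_j-\bar Z\|^2\Big\},\qquad c_n=\frac{n(n-1)}{(n-r)^2}.\tag{2}$$
If this is not positive, set $\hat\sigma(x)=1$. The interval for $f_0(x)$ is $\hat f^B(x)\pm\Phi^{-1}(1-\alpha/2)\hat\sigma(x)$. Its image under $\psi'$ is the interval for $\mathbb E(y\mid x)$.

The only change to ESM is the base learner (1), and it requires no additional training. We write $\xi_{1,r}(x)=\operatorname{Var}\mathbb E\{\hat f^b(x)\mid z_1\}$, computed given $\mathcal I^b=[r]$.

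## 3 Theoretical Results

**Assumption 1.** $\|f_0\|_\infty\le F$, and $\psi$ is finite with $\psi''>0$ on an open interval containing $[-F,F]$. In statements about $\mathcal G$, $F\ge K\vee1$.

**Assumption 2.** The training algorithm is measurable and $\|\hat g\|_\infty\le F$.

**Assumption 3.** $n\ge8$, $r=2h\le n/2$, $1\le k\le h/\log n$, and $B\ge\max(2,c_0n)$ for a constant $c_0>0$.

Assumption 1 is in force throughout. We first record that the logarithms in the risk can be removed. The argument is classical; Nagler (2026) removes them for full network classes over Hölder balls.

**Proposition 1.** *There is a finite subset of a class $\mathcal F(L,\mathbf p,s,F)$, with $L\asymp\log h$ and $s\asymp h\phi_h\log h$, over which maximum likelihood has $\rho_h\le C\phi_h$ for every $f_0\in\mathcal G$ and every $P_x$.*

Let $a(x)=\psi''(f_0(x))^{-1/2}$ and $\eta_i=a(x_i)\{y_i-\psi'(f_0(x_i))\}$. Define the remainder $R$ by
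$$\hat f^b(x)-f_0(x)=a(x)\Lambda+R,\qquad \Lambda=\frac1k\sum_{i\in\mathcal N^b(x)}\eta_i.\tag{3}$$
Its second moment $\rho(x)=\mathbb ER^2$ depends on $(h,k)$ but not on $(n,B)$. Set
$$\nu=\frac{2nk}{r},\qquad \sigma^2(x)=\frac{a^2(x)}{\nu},\qquad \varepsilon(x)=\sqrt{\nu\rho(x)}+k^{-1/4}.$$
The next result replaces the bias and variance hypotheses.

**Proposition 2.** *Under Assumptions 1–3, $\int\rho(x)\,dP_x\le C\rho_h$, and for every $x$,*
$$\frac{|\mathbb E\hat f^B(x)-f_0(x)|}{\sigma(x)}+\left|\sqrt{\frac{r^2\xi_{1,r}(x)}{n\sigma^2(x)}}-1\right|\le C\varepsilon(x).$$

Our main theorem follows.

**Theorem 1.** *Under Assumptions 1–3, for every $P_x$ and every $x$,*
$$d_K\Big(\frac{\hat f^B(x)-f_0(x)}{\sigma(x)}\Big)+d_K\Big(\frac{\hat f^B(x)-f_0(x)}{\hat\sigma(x)}\Big)+\mathbb E\Big\{\Big|\frac{\hat\sigma(x)}{\sigma(x)}-1\Big|\wedge1\Big\}\le C\varepsilon(x).$$
*Moreover, $\int\varepsilon(x)\,dP_x\le C(\sqrt{\nu\rho_h}+k^{-1/4})$.*

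In particular, the coverage probability at $x$ is within $C\varepsilon(x)$ of $1-\alpha$. The neighbors need not be close to $x$, and for this reason $d$ affects only the constants.

**Theorem 2.** *Let Assumptions 1–2 hold, with $f_0\in\mathcal G$ and $B\ge c_0n$. Suppose $\rho_h\lesssim\bar\phi_h:=\phi_h\log^\mu h$ for some $\mu\ge0$.*

*(a) Let $r\asymp n^\gamma$ with $\gamma_0<\gamma<1$. Choose $k\to\infty$ with $k=o\{r/(n\bar\phi_r)\}$, which is possible. There are sets $\mathcal A_n$ with $P_x(\mathcal A_n)\to1$ such that, uniformly over $x\in\mathcal A_n$,*
$$\frac{\sqrt n\{\hat f^B(x)-f_0(x)\}}{\sqrt{r^2\xi_{1,r}(x)}}\xrightarrow{d}N(0,1),\qquad \frac{n\hat\sigma^2(x)}{r^2\xi_{1,r}(x)}\xrightarrow{p}1.\tag{4}$$

*(b) Let $h=\lfloor n/4\rfloor$ and $k=\lfloor(\omega_n^2\bar\phi_n)^{-1}\rfloor$, where $\omega_n\to\infty$ and $\omega_n^2\bar\phi_n\to0$. Then the conclusion of (a) holds with $\sigma(x)\asymp\omega_n\bar\phi_n^{1/2}$.*

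*(c) Fix $f_0$, $P_x$ and $\delta>0$. Let $h$ be the largest power of two not exceeding $n/4$, and let $k=\lfloor(\bar\phi_h\log^{1+\delta}h)^{-1}\rfloor$. Then (4) holds at $P_x$-almost every fixed $x$, with $\sigma^2(x)\asymp\bar\phi_n\log^{1+\delta}n$.*

Part (a) is the conclusion of Meng and Li's normality and variance theorems, and it applies to their networks after the correction (1). Proposition 1 permits $\mu=0$. In part (c), the exceptional set no longer changes with $n$.

To assess optimality, consider all possibly randomized pairs $(\tilde f,\tilde\sigma)$ with $\tilde\sigma>0$. Say that a pair has *scale* $\bar\sigma$ if $\int\mathbb P\{\tilde\sigma(x)>\bar\sigma\}\,dP_x\le1/4$ for all $f_0\in\mathcal G$ and all $P_x$. Define
$$\mathcal E_n(\bar\sigma)=\inf_{(\tilde f,\tilde\sigma)\text{ of scale }\bar\sigma}\ \sup_{f_0\in\mathcal G,\,P_x}\int d_K\Big(\frac{\tilde f(x)-f_0(x)}{\tilde\sigma(x)}\Big)dP_x.$$

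**Theorem 3.** *Let $\mathcal G$ be nondegenerate, let $n$ be large, and let $\bar\sigma=\omega\sqrt{\phi_n}\le1$ with $\omega\ge1$.*

*(a) We have $c\,\omega^{-1-2/\kappa}\le\mathcal E_n(\bar\sigma)\le C(\omega^{-1}+\bar\sigma^{1/2})$. Consequently, for any positive sequence $\bar\sigma_n$, $\mathcal E_n(\bar\sigma_n)\to0$ if and only if $\bar\sigma_n^2/\phi_n\to\infty$.*

*(b) If $\mathcal G$ is folded and $\bar\sigma\le\phi_n^{1/3}$, then $\mathcal E_n(\bar\sigma)\asymp\omega^{-1}$.*

*The upper bounds come from the corrected ESM. The lower bounds already hold for uniform $P_x$.*

The exponent in the lower bound of (a) is the one suggested by ordinary undersmoothing, where extra variance buys a smaller bias. Part (b) shows that folded classes behave differently. The next theorem states this directly in terms of bias.

**Theorem 4.** *Let $\mathcal G$ be folded with $\kappa\ge2$, let $P_x$ be uniform, and fix $F'>0$. There is $c>0$ such that, for every $n$ and every estimator $\tilde f$ based on $n$ observations with $\|\tilde f\|_\infty\le F'$, some $f_0\in\mathcal G$ satisfies*
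$$P_x\big\{x:|\mathbb E\tilde f(x)-f_0(x)|\ge c\sqrt{\phi_n}\big\}\ge1/3.$$
*Consequently, for an ESM with any base learners bounded by $F'$, with $B\gtrsim n$ and $r\asymp n^\gamma$, $\gamma<\gamma_0$, and for any standard error $\tilde\sigma>0$,*
$$\liminf_{n\to\infty}\sup_{f_0\in\mathcal G}\int d_K\Big(\frac{\hat f^B(x)-f_0(x)}{\tilde\sigma(x)}\Big)dP_x\ge\frac16.$$

This covers bounded networks of any size, however they are trained. For bounded responses the learners (1) are bounded, so Theorems 2(a) and 4 identify $\gamma_0$ as the exact threshold on these classes.

## 4 Discussion

After one residual correction, an integrated risk bound is enough for ESM to give asymptotically exact inference at most points. The correction has two effects. It cancels error shared by $x$ and its neighbors: in the Gaussian model, with $e=\hat g^b-f_0$, the remainder is exactly $R=e(x)-k^{-1}\sum_{i\in\mathcal N^b(x)}e(x_i)$. It also adds sampling variance that dominates the remaining error. Theorem 3 shows that a diverging inflation is unavoidable for uniform normality. Adding simulated Gaussian noise to one fit would also attain the upper bound in Theorem 3, but the interval would then be driven by the simulation. Theorem 1 attains it with fluctuations that come from the responses and that the jackknife (2) estimates.

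Our results have four limits. They do not establish normality of uncorrected networks. The choice of $k$ needs an upper bound on the order of $\rho_h$, so the intervals do not adapt to unknown smoothness. The finite class in Proposition 1 is not a practical training scheme, and the networks of Section 2.2 cost logarithmic factors. Finally, for classes that are not folded, we determine the attainable lengths but leave a gap between the error bounds in Theorem 3(a).

# Supplementary Material

## A Auxiliary Lemmas and Proofs of the Main Results

### A.1 Preliminaries

The lemmas stated here are proved in Section B.

Let $\mathcal X$ collect the covariates and marks. Given $\mathcal X$, the $\eta_i$ are independent with mean zero and variance one. By Assumption 1, the conditional fourth moments of $y_i$ and $\eta_i$ are bounded.

Write $\mathbb E_*$ for expectation over the draws with the data fixed. Put $p=r/n\le1/2$ and $u=(1\{i\in\mathcal I^b\}-p)_{i\in[n]}$. With $\Pi=I-\mathbf 1\mathbf 1^\top/n$,
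$$\mathbb E_*u=0,\qquad \|u\|^2=r(1-p),\qquad \mathbb E_*uu^\top=p\,\frac{n-r}{n-1}\,\Pi.\tag{5}$$

For a scalar or vector function $X$ of the data, let $X^{(i)}$ be its value after $y_i$ is replaced by a copy that is independent given $\mathcal X$. Define the norm
$$\|X\|_\circ^2=\mathbb E(\|X\|^2\mid\mathcal X)+\sum_{i=1}^n\mathbb E(\|X-X^{(i)}\|^2\mid\mathcal X).$$
It does not increase when $X$ is replaced by $\|X\|$.

The first lemma is Stone's, in a form that allows ties.

**Lemma A.1.** *For measurable $g\ge0$, $\int\mathbb E\{k^{-1}\sum_{i\in\mathcal N^b(x)}g(x_i)\}\,dP_x\le C\int g\,dP_x$.*

The second lemma says that subsampling stabilizes both an average and its jackknife. For related results on the average, see Soloff et al. (2024).

**Lemma A.2.** *Let $T$ be a square-integrable function of $b$, $\mathcal X$ and $(y_i)_{i\in\mathcal I^b}$.*

*(a) $\|\mathbb E_*uT\|^2\le p\,\mathbb E_*T^2$. This part holds for any function of the draw and the data. Also, $\mathbb P_*(|w^\top u|>z)\le2e^{-z^2}$ for unit vectors $w$ and $z>0$.*

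*(b) $\|\mathbb E_*T\|_\circ^2+\|\mathbb E_*uT\|_\circ^2\le C\,\mathbb E(T^2\mid\mathcal X)$.*

*(c) If $T=\sum_{i\in\mathcal I^b}w_i(b,\mathcal X)\eta_i$, the bound in (b) improves to $Cp\,\mathbb E(T^2\mid\mathcal X)$.*

**Lemma A.3.** *Condition on $\mathcal X$. Let $W=m^{-1/2}\sum_{i\le m}\eta_i$, let $D\ge0$ be a function of the data, and put $\Delta=2(1+|W|)D$. Then $d_K(W\pm\Delta)\le C(m^{-1/2}+\|D\|_\circ)$.*

**Lemma A.4.** *Let $T=\hat f^b(x)-f_0(x)$ and $M=\mathbb E_*uT$, and let $\hat Q$ be the expression in braces in (2). Under Assumptions 1–3, if $\mathbb ET^2\le C/k$, then*
$$\mathbb E\{\hat f^B(x)-f_0(x)-\mathbb E_*T\}^2\lesssim\frac1{\nu r},\qquad \mathbb E\big|\hat Q-\|M\|^2\big|\lesssim\frac1\nu\sqrt{\frac{\log n}{r}}.$$

For the lower bounds, let $P_x$ be uniform. We use $\ell=1$ for a nondegenerate class and $\ell=2$ for a folded class, with $j$ as in the respective definition. For an integer $G\ge1$, divide $[0,1]^{t_j}$ into $N=G^{t_j}$ equal cubes. Split the first $\ell t_j$ coordinates of $x$ into $\ell$ blocks, and let $\iota_e(x)\in[N]$ index the cube containing block $e$. For signs $S=(S_1,\dots,S_\ell)\in\{\pm1\}^{\ell N}$, put
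$$\chi_S(x)=\prod_{e=1}^{\ell}S_e(\iota_e(x)).$$

**Lemma A.5.** *There is $c_2\in(0,1]$ such that the following holds for every $G$, with $\theta=c_2N^{-1/\kappa}$. There are functions $f^\pm$, of period $1/G$ in each coordinate, and a set $\mathcal P$ with $P_x(\mathcal P)\ge0.9$, such that $|f^\pm-1/2|\le\theta$ everywhere and $f^+-f^-\ge\theta$ on $\mathcal P$. Moreover, $f_S(x):=f^{\chi_S(x)}(x)$ belongs to $\mathcal G$ for every $S$.*

Write $\mathbb E_S$ for expectation under $f_S$. Write $\mathsf E$ and $\mathsf{Var}$ for the mean and variance over uniform $S$.

**Lemma A.6.** *Let $T$ be a possibly randomized statistic of $n$ observations with $|T|\le1$. If $\ell=2$, suppose that $N\ge C_2n\theta^2$ for a suitable constant $C_2$. Then, for every $x$,*
$$|\mathsf E\{\chi_S(x)\,\mathbb E_ST\}|\le C\theta\sqrt{n/N^\ell}.$$
*If $\ell=2$, then also $\mathsf{Var}(\mathbb E_ST)\le Cn\theta^2/N^2$.*

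### A.2 Proof of Proposition 1

We use three published facts.

1. A $\beta$-Hölder ball on $[0,1]^t$ has sup-norm $\delta$-entropy $O(\delta^{-t/\beta})$ (Kolmogorov and Tikhomirov, 1959).
2. If the layers of two members of $\mathcal G$ differ by at most $\delta_j$ in sup-norm, the compositions differ by at most $C\sum_j\delta_j^{\beta_j^*/\beta_j}$ (Schmidt-Hieber, 2020, Lemma 3).
3. Every member of $\mathcal G$ is within $C\sqrt{\phi_h}$, in sup-norm, of a network in one class $\mathcal F(L,\mathbf p,s,F)$ with $L\asymp\log h$ and $s\asymp h\phi_h\log h$ (ibid., proof of Theorem 1).

By the first two facts, $\mathcal G$ has $\delta$-entropy $O(\delta^{-\kappa})$. Take a $\sqrt{\phi_h}$-net inside $\mathcal G$ and replace each element by an approximating network. The resulting set $\mathcal F_0$ has $\log|\mathcal F_0|\lesssim\phi_h^{-\kappa/2}=h\phi_h$. It contains some $g^*$ with $\|g^*-f_0\|_\infty^2\lesssim\phi_h$.

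We now follow Barron and Cover (1991). Let $\mathcal L(g)$ be the log-likelihood ratio of $g$ to $f_0$ on $h$ observations, and put $\delta^2(g)=\int(g-f_0)^2dP_x$. Strong convexity of $\psi$ on $[-F,F]$ gives
$$\mathbb Ee^{\mathcal L(g)/2}=\Big[\int e^{\psi((g+f_0)/2)-\psi(g)/2-\psi(f_0)/2}\,dP_x\Big]^h\le e^{-ch\delta^2(g)}.$$
Summing over $g\in\mathcal F_0$ yields $\mathbb E\exp\{\mathcal L(\hat g)/2+ch\delta^2(\hat g)\}\le|\mathcal F_0|$. By Jensen's inequality and $\mathcal L(\hat g)\ge\mathcal L(g^*)$,
$$ch\rho_h\le\log|\mathcal F_0|-\tfrac12\mathbb E\mathcal L(g^*)\le\log|\mathcal F_0|+Ch\delta^2(g^*)\lesssim h\phi_h.\qquad\square$$

### A.3 Proof of Proposition 2

The map $(v,v')\mapsto\{y-\psi'(v')\}/\sqrt{\psi''(v)\psi''(v')}$ is Lipschitz on $[-F,F]^2$ with constant $C(1+|y|)$. With $e=\hat g^b-f_0$, it follows that
$$R^2\le\frac Ck\sum_{i\in\mathcal N^b(x)}(1+y_i^2)\{e^2(x)+e^2(x_i)\}.$$
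The held-out observations are independent of $e$. Integrate out their responses and apply Lemma A.1 conditionally on $e$. This gives $\int\rho(x)\,dP_x\le C\rho_h$.

Since $\mathbb E\Lambda=0$, the absolute bias is $|\mathbb ER|\le\sqrt{\rho(x)}\le C\sigma(x)\varepsilon(x)$.

For the variance, condition on $\mathcal I^b=[r]$. Let $\upsilon$ be the probability, given $z_1$, that a new observation precedes $z_1$ in the neighbor ordering. Because of the marks, $\upsilon$ is uniform on $[0,1]$. We have
$$\mathbb E(\Lambda\mid z_1)=\frac{\eta_1}{2k}\pi(\upsilon),\qquad \pi(v)=\mathbb P\{\operatorname{Bin}(h-1,v)<k\}.$$
The function $\pi$ is the survival function of a $\operatorname{Beta}(k,h-k)$ variable $X$, which has mean $k/h$ and variance at most $k/h^2$. For an independent copy $X'$,
$$\int_0^1\pi^2=\mathbb E(X\wedge X')=\frac kh-\frac12\mathbb E|X-X'|=\frac kh\{1+O(k^{-1/2})\}.$$
Hence $(r^2/n)\operatorname{Var}\mathbb E\{a(x)\Lambda\mid z_1\}=\sigma^2(x)\{1+O(k^{-1/2})\}$.

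The centered projections of $R$ on $z_1,\dots,z_r$ are orthogonal and have equal variances, so $(r^2/n)\operatorname{Var}\mathbb E(R\mid z_1)\le p\rho(x)$. The triangle inequality for standard deviations completes the proof. $\square$

### A.4 Proof of Theorem 1

The bound on $\int\varepsilon\,dP_x$ follows from Proposition 2 and Jensen's inequality. Fix $x$ and suppress it in $a$, $\sigma$, $\hat\sigma$ and $\varepsilon$. We may assume $\varepsilon\le1$. Then $\rho(x)\le1/\nu\le1/k$. Since $\mathbb E\Lambda^2=1/k$, Lemma A.4 applies.

*Step 1: a fixed neighborhood.* Given $\mathcal X$, label the observations in neighbor order. This does not change the law of a draw. Let $m=\lceil\nu\rceil$, so that $k\le m\le n$, and set
$$\Lambda_0=\frac{\sqrt{\nu/m}}{k}\sum_{i\in\mathcal H^b\cap[m]}\eta_i,\qquad \Lambda_1=\Lambda-\Lambda_0.$$
The hypergeometric count $X=|\mathcal H^b\cap[m]|$ has mean in $[k,k+1]$ and variance at most $2k$. The sets $\mathcal N^b(x)$ and $\mathcal H^b\cap[m]$ are nested, so they differ in $|X-k|$ elements. Therefore
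$$\mathbb E(\Lambda_1^2\mid\mathcal X)\le\frac{2\,\mathbb E|X-k|}{k^2}+\frac{2(1-\sqrt{\nu/m})^2\,\mathbb EX}{k^2}\le Ck^{-3/2}.\tag{6}$$

*Step 2: the leading term.* Put $W=m^{-1/2}\sum_{i\le m}\eta_i$ and $\tilde\eta=(\eta_1,\dots,\eta_m,0,\dots,0)^\top$. Given $\mathcal I^b$, each of its elements is held out with probability $1/2$. By (5) and $p/(2k)=1/\nu$,
$$\frac{a\,\mathbb E_*\Lambda_0}{\sigma}=W,\qquad V_0:=\frac{\sqrt{c_n}\,a\,\mathbb E_*u\Lambda_0}{\sigma}=\sqrt{\frac{n}{(n-1)m}}\,\Pi\tilde\eta.$$
Thus
$$Y:=\|V_0\|^2-1=\frac1m\sum_{i\le m}(\eta_i^2-1)-\frac1{(n-1)m}\sum_{i\ne l\le m}\eta_i\eta_l.$$
The two terms have Hoeffding degrees one and two, and conditional variances $O(1/m)$ and $O(1/n^2)$. Hence $\|Y\|_\circ\le Cm^{-1/2}$, by identity (10) below.

*Step 3: the remainder.* Define
$$D_1=\frac{\mathbb E_*(a\Lambda_1+R)}{\sigma},\qquad V_1=\frac{\sqrt{c_n}\,\mathbb E_*u(a\Lambda_1+R)}{\sigma}.$$
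With $T$ and $M$ as in Lemma A.4, we have $\mathbb E_*T/\sigma=W+D_1$ and $\sqrt{c_n}M/\sigma=V_0+V_1$. Apply Lemma A.2(c) to $\Lambda_1$ and Lemma A.2(b) to $R$. Using (6), $c_n\le4$ and $\nu p=2k$, we get
$$\|D_1\|_\circ^2+\|V_1\|_\circ^2\le C\{k^{-1/2}+\nu\,\mathbb E(R^2\mid\mathcal X)\}.$$
Let $\delta=k^{-1/4}$ and $D=|D_1|+|Y|+\|V_1\|+4\delta$. Then
$$\mathbb ED\le\mathbb E\|D\|_\circ\le C\varepsilon.\tag{7}$$

*Step 4: studentization.* Let $\Omega$ be the event on which
$$D\le\tfrac12,\qquad |\hat f^B(x)-f_0(x)-\mathbb E_*T|\le\delta\sigma,\qquad c_n\big|\hat Q-\|M\|^2\big|\le\delta\sigma^2.$$
Since $(\log n)/r\le1/k=\delta^4$, Markov's inequality, (7) and Lemma A.4 give $\mathbb P(\Omega^c)\le C\varepsilon$.

We always have $\big|\|V_0+V_1\|-1\big|\le|Y|+\|V_1\|$. On $\Omega$, therefore, $\|V_0+V_1\|\ge1/2$ and $\delta\le1/8$. It follows that $\hat Q>0$ and $\big|\hat\sigma/\sigma-\|V_0+V_1\|\big|\le2\delta$. Thus, on $\Omega$,
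$$\Big|\frac{\hat f^B(x)-f_0(x)}{\sigma}-W\Big|\le D,\qquad \Big|\frac{\hat\sigma}{\sigma}-1\Big|\le D.$$
The second inequality and (7) prove the claim about $\hat\sigma/\sigma$.

On $\Omega$, both standardized statistics in the theorem lie between $W-\Delta$ and $W+\Delta$, where $\Delta=2(1+|W|)D$. Averaging Lemma A.3 over $\mathcal X$ and using (7) gives $d_K(W\pm\Delta)\le C\varepsilon$. Together with $\mathbb P(\Omega^c)\le C\varepsilon$, this proves both Kolmogorov bounds. $\square$

### A.5 Proof of Theorem 2

In (a), $r/(n\phi_r)\asymp n^{\gamma/\gamma_0-1}$ grows polynomially, so a suitable $k$ exists. In all three parts, $k\to\infty$ and $k\lesssim\phi_h^{-1}$, so Assumption 3 holds for large $n$.

In (a) and (b), $\delta_n:=(\nu\bar\phi_h)^{1/2}\to0$. Let $\mathcal A_n=\{x:\nu\rho(x)\le\delta_n\}$. Markov's inequality gives $P_x(\mathcal A_n^c)\le C\delta_n$, and $\varepsilon(x)\to0$ uniformly on $\mathcal A_n$. Proposition 2 and Theorem 1 now give (4).

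In (c), $\nu\le8k$, and both $k$ and $\rho(x)$ depend on $n$ only through $h$. Summing over large $h=2^l$,
$$\int\sum_hk\rho(x)\,dP_x\lesssim\sum_ll^{-1-\delta}<\infty.$$
Hence $\varepsilon(x)\to0$ for almost every $x$, which gives (4). The orders of $\sigma(x)$ in (b) and (c) follow from $\nu\asymp k$. $\square$

### A.6 Proof of Theorem 3

*Upper bound.* Use the learner of Proposition 1 with $h=\lfloor n/4\rfloor$, $B=n$ and $k=\lceil C_1/\bar\sigma^2\rceil$. Choose $C_1$ so that $\sigma(x)\le\bar\sigma/2$ for all $x$ and $f_0$. By Theorem 1, the integrated Kolmogorov distance and $\int\mathbb P(\hat\sigma>\bar\sigma)\,dP_x$ are both at most $C(\omega^{-1}+\bar\sigma^{1/2})$. If this is at most $1/4$, the procedure has scale $\bar\sigma$ and the bound follows. Otherwise it follows from $\mathcal E_n\le1$.

*Lower bounds.* Take a pair of scale $\bar\sigma$ with worst-case error $\mathcal K$. We may assume $\mathcal K\le0.1$. Use the family of Lemma A.5, with $N$ chosen below so that $\theta\le\bar\sigma$. For each $x$, define
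$$Z^\pm=\frac{\tilde f(x)-f^\pm(x)}{\tilde\sigma(x)},\qquad T=\Phi(Z^-)+\Phi(Z^+)-1,\qquad H=\Phi(Z^-)-\Phi(Z^+).$$
These statistics do not involve $S$, and $|T|\le1$. Under $f_S$, the standardized error is $Z=Z^{\chi_S(x)}$, and
$$H=\chi_S(x)\,T-\chi_S(x)\{2\Phi(Z)-1\}.$$
Also $|\mathbb E_S\Phi(Z)-1/2|\le d_K(Z)$. Lemma A.6 therefore gives
$$\int_{\mathcal P}\mathsf E\,\mathbb E_SH\,dP_x\le C\theta\sqrt{n/N^\ell}+2\mathcal K.\tag{8}$$

Under the joint law of $x$, $S$ and the data, the event $\{x\in\mathcal P,\ \tilde\sigma\le\bar\sigma,\ |Z|\le2\}$ has probability at least $0.9-0.25-(0.05+2\mathcal K)\ge0.4$. On this event, $[Z^+,Z^-]$ contains a subinterval of $[-3,3]$ of length $\theta/\bar\sigma$. Since $H\ge0$ on $\mathcal P$, the left side of (8) is at least $c\theta/\bar\sigma$. Hence, for a large constant $A\ge1\vee C_2$,
$$N^\ell\ge An\bar\sigma^2\quad\Longrightarrow\quad\mathcal K\ge c\theta/\bar\sigma.\tag{9}$$

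Note that $(n\phi_n)^{-1/\kappa}=\sqrt{\phi_n}$. For (a), take $\ell=1$ and the smallest admissible $N\ge An\bar\sigma^2$. Then $\theta\le\sqrt{\phi_n}$ and $\theta\asymp\sqrt{\phi_n}\,\omega^{-2/\kappa}$, so (9) gives the bound. The stated equivalence follows from the two bounds, because $\mathcal E_n$ is nonincreasing.

For (b), take $\ell=2$ and the smallest admissible $N\ge An\phi_n$. Then $\theta\le\sqrt{\phi_n}$, $\theta\asymp\sqrt{\phi_n}$ and $N\ge C_2n\theta^2$. A folded class has $\kappa\ge t_{i'}/\beta_{i'}^*\ge1$, so $n\phi_n^{3/2}\ge1$. Thus $\bar\sigma^2\le\phi_n^{1/2}\le n\phi_n^2$, and $N^2\ge An\bar\sigma^2$. Now (9) gives $\mathcal K\ge c/\omega$. $\square$

### A.7 Proof of Theorem 4

Take $\ell=2$ and the smallest admissible $N\ge An\phi_n$, so that $\theta\asymp\sqrt{\phi_n}$. Since $\kappa\ge2$, we have $N^2\ge A^2n$. Put $\mu_S(x)=\mathbb E_S\tilde f(x)$. For large $A$, Lemma A.6 gives
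$$\mathsf{Var}\,\mu_S(x)\le CF'^2\theta^2/A^2\le\theta^2/160.$$
By Chebyshev's inequality, $|\mu_S(x)-\mathsf E\mu_S(x)|\le\theta/4$ with probability at least $0.9$ over $S$.

For $x\in\mathcal P$, at least one of $f^\pm(x)$ is at distance $\theta/2$ or more from $\mathsf E\mu_S(x)$, and $f_S(x)$ takes that value with probability $1/2$. Hence $|\mu_S(x)-f_S(x)|\ge\theta/4$ with probability at least $0.4$. By Fubini's theorem, for some $S$ this holds on a set of measure at least $0.36$.

An ensemble has the same mean as its base learner. Applying the first claim at sample size $r$, its absolute bias is at least $c\sqrt{\phi_r}$ on a set of measure at least $1/3$. Its variance is at most $F'^2(r/n+1/B)$, by the variance bound for U-statistics (Hoeffding, 1948) and the law of total variance. This is $o(\phi_r)$ when $\gamma<\gamma_0$. On that set, $\mathbb P\{\hat f^B(x)\le f_0(x)\}$ is thus uniformly within $o(1)$ of $0$ or $1$, so the Kolmogorov distance is at least $1/2-o(1)$. $\square$

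## B Proofs of the Lemmas in Section A

### B.1 Proof of Lemma A.1

Label the held-out covariates $x_1,\dots,x_h$, and let $x\sim P_x$ be independent. By symmetry, it suffices to show that $\mathbb P\{1\in\mathcal N^b(x)\mid x_1\}\le Ck/h$.

Cover $\mathbb R^d\setminus\{x_1\}$ by $C$ cones with apex $x_1$, in each of which all angles are less than $60^\circ$. If $x$ and $x_i$ lie in one cone and $\|x_i-x_1\|\le\|x-x_1\|$, then $x_i$ is strictly closer to $x$ than $x_1$ is. So if $1\in\mathcal N^b(x)$, fewer than $k$ other points of that cone are as close to $x_1$ as $x$ is. In each cone, at most $k$ of the $h$ exchangeable points $x,x_2,\dots,x_h$ have this property. The case $x\ne x_1$ thus contributes at most $Ck/h$.

If $x_1$ is an atom of mass $v>0$, the marks show that the case $x=x_1$ contributes at most $v\,\mathbb E[k/\{1+\operatorname{Bin}(h-1,v)\}]\le k/h$. $\square$

### B.2 Proof of Lemma A.2

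(a) For a unit vector $w$, Cauchy–Schwarz and (5) give $(\mathbb E_*w^\top uT)^2\le p\,\mathbb E_*T^2$.

The inclusion indicators are negatively associated (Joag-Dev and Proschan, 1983). For $w\ge0$ and real $z$, this and Hoeffding's lemma give
$$\mathbb E_*e^{zw^\top u}\le\prod_i\mathbb E_*e^{zw_iu_i}\le e^{z^2\|w\|^2/8}.$$
Split a general unit vector into its positive and negative parts and apply Cauchy–Schwarz. This gives $\mathbb E_*e^{zw^\top u}\le e^{z^2/4}$, and the tail bound follows. In particular, $\mathbb E_*(w^\top u)^4\le4$.

(b) Condition on $\mathcal X$. Let $X=\sum_{A\subseteq[n]}X_A$ be the Hoeffding decomposition in the independent responses. Orthogonality gives
$$\|X\|_\circ^2=\sum_A(1+2|A|)\,\mathbb E\|X_A\|^2.\tag{10}$$
The decomposition commutes with $\mathbb E_*$, and $T_A=0$ unless $A\subseteq\mathcal I^b$. That event has probability at most $p^{|A|}$. By Cauchy–Schwarz,
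$$(\mathbb E_*T_A)^2\le p^{|A|}\,\mathbb E_*T_A^2,\tag{11}$$
$$\|\mathbb E_*uT_A\|^2\le\sup_{\|w\|=1}\mathbb E_*\big[(w^\top u)^21\{A\subseteq\mathcal I^b\}\big]\,\mathbb E_*T_A^2\le2p^{|A|/2}\,\mathbb E_*T_A^2.$$
Insert these bounds in (10), and use $\sup_{l\ge0}(1+2l)2^{-l/2}<\infty$ and $\sum_A\mathbb ET_A^2=\mathbb ET^2$.

(c) Only sets with $|A|=1$ occur. The claim follows from (10), (11) and part (a). $\square$

### B.3 Proof of Lemma A.3

We use Theorem 2.1 of Chen and Shao (2007). Let $W=\sum_ig_i$, where the $g_i$ are centered functions of independent variables $y_i$ and $\sum_i\mathbb Eg_i^2=1$. If $y_i$ is independent of $(\Delta_i,W-g_i)$ for each $i$, then
$$d_K(W+\Delta)\le6.1\sum_i\mathbb E|g_i|^3+\mathbb E|W\Delta|+\sum_i\mathbb E|g_i(\Delta-\Delta_i)|.$$

Take $g_i=m^{-1/2}\eta_i1\{i\le m\}$ and $\Delta_i=\Delta^{(i)}$. The first term is $O(m^{-1/2})$. Since $\mathbb EW^4\le C$, the second is at most $C(\mathbb ED^2)^{1/2}$. For the third,
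$$|\Delta-\Delta^{(i)}|\le2|g_i-g_i^{(i)}|D+2(1+|W^{(i)}|)\,|D-D^{(i)}|.$$
Use Cauchy–Schwarz, the bounded fourth moments, and the independence of $g_i$ and $W^{(i)}$. The third term is then at most
$$C(\mathbb ED^2)^{1/2}+\frac4{\sqrt m}\sum_{i\le m}\{\mathbb E(D-D^{(i)})^2\}^{1/2}\le C\|D\|_\circ.$$
The same argument applies to $-\Delta$. $\square$

### B.4 Proof of Lemma A.4

Put $\tau=T-\mathbb E_*T$ and $v=\mathbb E_*\tau^2$, and let $(u_j,\tau_j)$ correspond to draw $b_j$. Then $\mathbb Ev\le C/k$, and $\|M\|^2\le pv$ by Lemma A.2(a). By (1) and Jensen's inequality, $\mathbb E\tau^4\le C$. The first claim follows from $\mathbb E\bar\tau^2=\mathbb Ev/B\lesssim1/(kn)=2/(\nu r)$.

Expanding (2) gives $\hat Q=\{B(B-1)\}^{-1}\sum_{j\ne l}Z_j^\top Z_l$, where $Z_j=(u_j-\bar u)(\tau_j-\bar\tau)$. We compare it with the U-statistic
$$Q_0=\frac1{B(B-1)}\sum_{j\ne l}u_j^\top u_l\,\tau_j\tau_l,\qquad \mathbb E_*Q_0=\|M\|^2.$$

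Let $\Sigma=\mathbb E_*uu^\top\tau^2$, so that $\operatorname{tr}\Sigma\le rv$. The variance formula for U-statistics of order two gives
$$\operatorname{Var}_*Q_0\le\frac4BM^\top\Sigma M+\frac4{B^2}\operatorname{tr}\Sigma^2\le C\|\Sigma\|\,pv/n.$$
For a unit vector $w$, split $\mathbb E_*(w^\top u)^2\tau^2$ according to whether $(w^\top u)^2\le4\log n$. Lemma A.2(a) and $(w^\top u)^2\le r$ yield
$$\|\Sigma\|\le4v\log n+r\,(2n^{-4}\,\mathbb E_*\tau^4)^{1/2}.$$
Hence $\mathbb E\|\Sigma\|\lesssim(\log n)/k$, and by Cauchy–Schwarz,
$$\mathbb E\big|Q_0-\|M\|^2\big|\lesssim\frac1k\sqrt{\frac{p\log n}{n}}=\frac2\nu\sqrt{\frac{\log n}{r}}.$$

It remains to account for the sample centering. Let $\hat M=B^{-1}\sum_ju_j\tau_j$, so that $\bar Z=\hat M-\bar u\bar\tau$. The norms $\|u_j\|$ are all equal, $\big|\|u_j-\bar u\|^2-\|u_j\|^2\big|\le3\sqrt r\|\bar u\|$, and $\sum_j(\tau_j-\bar\tau)^2=\sum_j\tau_j^2-B\bar\tau^2$. Therefore
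$$\frac{B-1}{B}|\hat Q-Q_0|\le2\|\hat M\|\,\|\bar u\bar\tau\|+\|\bar u\bar\tau\|^2+\frac{3\sqrt r}{B^2}\sum_j\|\bar u\|\tau_j^2+\frac{r\bar\tau^2}{B}.$$
Since the draws are independent and $u_j,\tau_j$ are centered,
$$\mathbb E_*\|\hat M\|^2\le pv+\frac{rv}B,\qquad \mathbb E_*\|\bar u\bar\tau\|^2\le\frac{rv+2\|M\|^2}{B^2},\qquad \mathbb E_*(\|\bar u\|^2\mid b_j)\le\frac rB.$$
With $B\ge c_0n$, these give $\mathbb E_*|\hat Q-Q_0|\lesssim pv/\sqrt n$. Its expectation is $O\{1/(\nu\sqrt n)\}$, which is within the claimed bound. $\square$

### B.5 Proof of Lemma A.5

Choose a smooth $\Psi$ with compact support in $(0,1)^{t_j}$, values in $[0,1]$, and $\Psi=1$ on a set of volume at least $0.95$. Extend it periodically. Let the layers before $j$ copy the first $\ell t_j$ coordinates. Each coordinate map has Hölder norm at most $2$. Set all unused outputs to $1/2$.

From layer $j$ on, write each output as $1/2+w$. For block $x_{(e)}$, layer $j$ produces
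$$w_e=c_1G^{-\beta_j}S_e(\iota_e(x))\,\Psi(Gx_{(e)}),\qquad e\le\ell.$$
This function is smooth, with derivatives of order $l\le\lceil\beta_j\rceil$ bounded by $Cc_1G^{l-\beta_j}$. Its $\beta_j$-Hölder norm is therefore at most $Cc_1$. Fix $c_1\le1/2$ so that this is at most $1$.

Each later layer $l$ applies $\varphi_l(w)=\frac14\operatorname{sgn}(w)|w|^{\beta_l\wedge1}$ to each signal. When $\ell=2$ we make two changes: layer $i$ first replaces its two inputs by their average, and layer $i'$ uses $|\varphi_l|$. All these components take values in $[0,1]$ and have Hölder norm at most $2$. The composition thus belongs to $\mathcal G$.

When $\ell=1$, the output depends on $S$ only through $\chi_S(x)$. When $\ell=2$, reversing both signs leaves the output unchanged, because the maps between layers $j$ and $i'$ are odd and the map at $i'$ is even. Again the output depends on $S$ only through $\chi_S(x)$. This defines periodic functions $f^\pm$.

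Put
$$\theta=\varphi_q\circ\dots\circ\varphi_{j+1}(c_1G^{-\beta_j})=c_2G^{-\beta_j^*}=c_2N^{-1/\kappa}.$$
Monotonicity gives $|f^\pm-1/2|\le\theta$. Let $\mathcal P$ be the set where $\Psi(Gx_{(e)})=1$ for every $e$. Its measure is at least $0.95^2>0.9$. On $\mathcal P$, $f^+=1/2+\theta$ and $f^-\le1/2$. $\square$

### B.6 Proof of Lemma A.6

Averaging over the auxiliary randomness, we may take $T$ to be nonrandomized. For $\ell=1$, the laws under two sign vectors that differ only at $\iota_1(x)$ have Kullback–Leibler divergence at most $Cn\theta^2/N$. Pairing such vectors and applying Pinsker's inequality proves the claim.

Let $\ell=2$. Since $\chi_S(x)$ has mean zero and variance one, it suffices to prove the variance bound.

*Reduction to eigenvalues.* Let $p_\pm(y\mid x)$ be the densities at $f^\pm(x)$. Let $Q$ have uniform covariates and conditional density $(p_++p_-)/2$. Under $f_S$, one observation has $Q$-density $1+\chi_S(x)\Gamma(x,y)$, where
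$$\Gamma=\frac{p_+-p_-}{p_++p_-}=\tanh\Big(\frac12\log\frac{p_+}{p_-}\Big).$$
We have $\mathbb E_Q(\Gamma\mid x)=0$ and $|\Gamma|\le C\theta(1+|y|)$, so $\zeta:=\mathbb E_Q\Gamma^2\le C\theta^2$. Choose $C_2$ so that $N\ge C_2n\theta^2$ implies $n\zeta/N\le1/2$.

Let $L_S$ be the likelihood ratio of the sample with respect to $Q^n$. By periodicity, $\Gamma$ is independent under $Q$ of the two cube indices, which are independent and uniform. Hence
$$\mathbb E_QL_SL_{S'}=\Big(1+\zeta\,\frac{S_1^\top S_1'}{N}\,\frac{S_2^\top S_2'}{N}\Big)^n.$$

Expand $L_S=\sum_AS^AH_A$ in Walsh characters, where $A=(A_1,A_2)$ with $A_e\subseteq[N]$, and $S^A$ is the product of the signs indexed by $A$. The last display depends only on the coordinatewise product of $S$ and $S'$. The $H_A$ are therefore orthogonal in $L^2(Q^n)$, with squared norms
$$\lambda_A=\sum_{l=0}^n\binom nl\zeta^l\,m_l(A_1)\,m_l(A_2),\qquad m_l(E)=\mathsf E\Big[\prod_{c\in E}S_1(c)\,\Big(\frac1N\sum_{c=1}^NS_1(c)\Big)^l\Big].$$
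By Bessel's inequality,
$$\mathsf{Var}(\mathbb E_ST)=\sum_{A\ne(\emptyset,\emptyset)}(\mathbb E_QH_AT)^2\le\max_{A\ne(\emptyset,\emptyset)}\lambda_A.$$

*Bounding the eigenvalues.* The generating function of $m_l(E)$ is
$$\sum_{l\ge0}m_l(E)\frac{(Nz)^l}{l!}=(\sinh z)^{|E|}(\cosh z)^{N-|E|}.$$
Thus $m_l(E)\ge0$, and it vanishes unless $l\ge|E|$ and $l-|E|$ is even. The following inequalities hold coefficient by coefficient:
$$\sinh^2z\le\cosh^2z,\qquad \sinh z\le z\cosh z,\qquad \cosh z\le e^{z^2/2}.$$
The generating function is therefore dominated by $ze^{Nz^2/2}$ if $|E|$ is odd, and by $e^{Nz^2/2}$ if $|E|$ is even. If $|E|$ is even and positive, it is also dominated by $z^2e^{Nz^2/2}$. Reading off coefficients,
$$m_l(E)\le\begin{cases}l!!\,N^{-(l+1)/2},&l\text{ odd},\\ (l-1)!!\,N^{-l/2},&l\text{ even},\\ l\,(l-1)!!\,N^{-l/2-1},&l\text{ even and }E\ne\emptyset.\end{cases}$$
We have $(l!!)^2\le l\cdot l!$ for odd $l$, and $((l-1)!!)^2\le l!$ for even $l$. If $A_1$ or $A_2$ is nonempty, it follows that $m_l(A_1)m_l(A_2)\le l\cdot l!\,N^{-l-1}$ for every $l$. Consequently,
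$$\lambda_A\le\frac1N\sum_{l\ge1}l\Big(\frac{n\zeta}{N}\Big)^l\le\frac{4n\zeta}{N^2}\le\frac{Cn\theta^2}{N^2}.\qquad\square$$
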